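# A SHORT PROOF OF THE GOLUBEV–KHASMINSKII THEOREM ON THE CAUCHY PROBLEM FOR THE LAPLACE EQUATION

Claude

*Autonomous unpublished manuscript*

Periodic Cauchy data for the Laplace equation, from a ball of functions analytic in a strip of half-width $L$, are observed in small Gaussian white noise. For a fixed height $0<y<L$ and $L_2$-loss, Golubev and Khasminskii expressed the exact asymptotics of the minimax risk, and an asymptotically minimax estimator, through a limit sequence model. We derive both assertions from one elementary comparison inequality, applied once in each direction. We also correct a misprinted constant in their statement and make the definition of their estimator precise.

*AMS subject classifications:* 62G05, 62G20, 62C20.
*Keywords and phrases:* Cauchy problem, minimax risk, Gaussian sequence model, comparison of experiments.

## 1 Introduction

The standard example of an ill-posed problem, due to Hadamard (1923), is

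$$u_{xx}+u_{yy}=0,\qquad u(x,0)=0,\qquad u_y(x,0)=\varphi(x). \tag{1}$$

An oscillation in $\varphi$ is amplified by a factor exponential in its frequency. Recovering $u$ from inexact data therefore requires prior information on $\varphi$ and a model for the errors. Golubev and Khasminskii (2001), cited below as GK, take $\varphi$ to be real, 1-periodic and analytic, and the errors to be Gaussian white noise of intensity $\varepsilon$.

Let $\varphi_k$ be the coefficients of $\varphi$ in the real basis $e_0=1$, $e_k=\sqrt2\cos 2\pi kx$, $e_{-k}=\sqrt2\sin2\pi kx$, $k\ge1$. The solution of (1) is

$$u(x,y)=\sum_k b_k\varphi_ke_k(x),\qquad b_k=\frac{\sinh 2\pi ky}{2\pi k},\quad b_0=y,$$

and the observations are

$$z_k=\varphi_k+\varepsilon\xi_k,\qquad k\in\mathbf Z, \tag{2}$$

with independent standard normal $\xi_k$. The prior information is that $\varphi$ lies in

$$\Phi=\Big\{\varphi:\ \sum_k\varphi_k^2\cosh(4\pi Lk)\le D\Big\}.$$

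By Parseval's identity, the minimax risk for estimating $u(\cdot,y)$ in $L_2[0,1]$ is

$$r_\varepsilon(y,L)=\inf_{\widehat\varphi}\sup_{\varphi\in\Phi}\mathrm E_\varphi\sum_k b_k^2(\widehat\varphi_k-\varphi_k)^2 .$$

GK write these formulas with complex exponentials. All the weights are even in $k$, so the class and the loss are the same in both bases.

Estimating $\varphi_k$ by $z_k$ costs $\varepsilon^2b_k^2$, and estimating it by zero costs at most $Db_k^2/\cosh(4\pi Lk)$. The two costs balance near $|k|=(4\pi L)^{-1}\log(2D/\varepsilon^2)$, and for $0<y<L$ the smaller one decays geometrically on both sides of this point. Only a few frequencies matter, so the averaging over many coordinates behind the theorem of Pinsker (1980) is unavailable. The main theorem of GK, their Theorem 2.1, identifies the constant through a limit problem centered at this frequency. For related work, see Golubev and Khasminskii (1999) on other inverse problems for the Laplace and heat equations, and Cavalier, Golubev, Lepski and Tsybakov (2004) on adaptation to unknown exponential smoothness.

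The only earlier proof of the theorem known to us is that of GK. It treats the two bounds separately and passes through four auxiliary parameter sets. In its lower bound, high frequencies are removed by projecting estimators onto the parameter set. Low frequencies are removed by splitting off a second minimax problem with unrestricted means. We avoid these steps by noting that *the lower bound for the Cauchy problem is an upper bound for the limit problem*. Both bounds then follow from one construction that transfers an estimator from either problem to the other.

The limit problem, the rescaling and the estimator are those of GK, who build on the renormalization method of Donoho and Low (1992). The ingredients of our transfer are classical. Simulating one experiment from another by adding noise goes back to Blackwell (1951); see Hansen and Torgersen (1974) for normal experiments. Keeping or discarding each coordinate according to its size relative to the noise is familiar from Donoho, Liu and MacGibbon (1990). Our contribution is to combine them in a lemma that gives the whole theorem. The only outside facts used are Jensen's inequality and the Neyman–Pearson lemma.

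## 2 Main results

Throughout, $D>0$ and $0<y<L$ are fixed. In the limit problem one observes

$$x_{jl}=\theta_{jl}+\sigma\xi_{jl},\qquad (j,l)\in I^0=\{1,2\}\times\mathbf Z, \tag{3}$$

with independent standard normal $\xi_{jl}$. The parameter lies in $\Theta=\{\theta:\sum_{j,l} e^{4\pi Ll}\theta_{jl}^2\le1\}$, and the minimax risk is

$$\rho(\sigma)=\rho(\sigma,y,L)=\inf_{\widehat\theta}\sup_{\theta\in\Theta}\mathrm E_\theta\sum_{j,l}e^{4\pi yl}(\widehat\theta_{jl}-\theta_{jl})^2 .$$

Let $W=W(\varepsilon)$ be an integer minimizing $|1-\varepsilon(2D)^{-1/2}e^{2\pi LW}|$, and put

$$A=\frac{e^{2\pi LW}}{\sqrt{2D}},\qquad \sigma_\varepsilon=A\varepsilon,\qquad \kappa=\frac{D\,e^{4\pi(y-L)W}}{8\pi^2W^2}. \tag{4}$$

Then $W$ is within 1 of $(4\pi L)^{-1}\log(2D/\varepsilon^2)$. Hence $W\to\infty$ as $\varepsilon\to0$, and

$$e^{-2\pi L}\le\sigma_\varepsilon\le e^{2\pi L}. \tag{5}$$

We regard $\mathbf Z$ as a subset of $I^0$ by identifying the frequency $k$ with the pair $(j,l)$, where $j=1$ for $k\ge0$, $j=2$ for $k<0$, and

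$$l=|k|-W.$$

We call $l$ the *level* of $k$.

Let $\theta^*$ be an estimator in (3) with $\sigma=\sigma_\varepsilon$. Form an array $X$ indexed by $I^0$ as follows. At each frequency $k$ put $X_k=Az_k$. At each remaining position $i$ put $X_i=\sigma_\varepsilon\eta_i$, where the $\eta_i$ are new independent standard normal variables. With $\mathrm E_\eta$ denoting the average over these variables, define

$$\varphi_k^*=\begin{cases}z_k,& |k|<W-\sqrt W,\\[2pt] A^{-1}\mathrm E_\eta\,\theta_k^*(X),& W-\sqrt W\le|k|\le W+\sqrt W,\\[2pt] 0,&|k|>W+\sqrt W.\end{cases} \tag{6}$$

This is the estimator (12)–(13) of GK, with the entries for which there is no separate observation made explicit. Section 3 explains this point, as well as the factor $\sqrt2$ in (4), which is missing from their formula (14).

**Theorem 2.1 (Golubev and Khasminskii)** *Let $0<y<L$. Let $\theta^*$ be minimax in (3) with $\sigma=\sigma_\varepsilon$, or more generally have maximal risk $\rho(\sigma_\varepsilon)+o(1)$. Then, as $\varepsilon\to0$,*

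$$r_\varepsilon(y,L)=(1+o(1))\sup_{\varphi\in\Phi}\mathrm E_\varphi\sum_kb_k^2(\varphi_k^*-\varphi_k)^2=(1+o(1))\,\frac{D\,e^{4\pi(y-L)W}}{8\pi^2W^2}\,\rho(\sigma_\varepsilon,y,L).$$

To state the comparison inequality, fix $\sigma>0$. A *problem* $P=(I,a,w)$ consists of a countable set $I$ and positive weights $a_i,w_i$, $i\in I$. Its data are $x_i=\theta_i+\sigma\xi_i$, and the maximal risk of an estimator $T$ is

$$R_P(T)=\sup\Big\{\mathrm E_\theta\sum_{i\in I}w_i(T_i-\theta_i)^2:\ \sum_{i\in I}a_i\theta_i^2\le1\Big\}.$$

**Lemma 2.1** *Let $P=(I,a,w)$ and $P'=(I',a',w')$ be problems with the same $\sigma$, and let $J\subset I\cap I'$ be finite and nonempty. For every estimator $T'$ with $R_{P'}(T')<\infty$ there is an estimator $T$ such that*

$$R_P(T)\le q\,R_{P'}(T')+\sum_{i\in I\setminus J}w_i\min\Big(\sigma^2,\frac1{a_i}\Big),\qquad q=\max_{i\in J}\frac{w_i}{w_i'}\max\Big(1,\frac{a_i'}{a_i}\Big). \tag{7}$$

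**Proof** Put $t_i=\min(1,\sqrt{a_i/a_i'})$ on $I\cap I'$. On $I'\setminus I$ put $t_i=x_i=\theta_i=0$. With new independent standard normal $\eta_i$, let

$$x_i'=t_ix_i+\sigma\sqrt{1-t_i^2}\,\eta_i,\qquad\theta_i'=t_i\theta_i,\qquad i\in I'.$$

Then $x'$ is distributed as the data of $P'$ with parameter $\theta'$. Since $a_i't_i^2\le a_i$ on $I\cap I'$, this parameter satisfies the constraint of $P'$ whenever $\theta$ satisfies that of $P$. Define

$$T_i=\begin{cases}t_i^{-1}\mathrm E_\eta T_i'(x'),&i\in J,\\ x_i,&i\notin J,\ \sigma^2a_i\le1,\\ 0,&i\notin J,\ \sigma^2a_i>1.\end{cases}$$

The average exists almost surely because $T'$ has finite risk; set it to zero elsewhere. On $J$ we have $w_it_i^{-2}\le qw_i'$, so Jensen's inequality gives

$$\mathrm E\sum_{i\in J}w_i(T_i-\theta_i)^2\le q\,\mathrm E\sum_{i\in J}w_i'\big(T_i'(x')-\theta_i'\big)^2\le q\,R_{P'}(T').$$

Outside $J$, the mean squared error of $T_i$ is $\sigma^2$ in the second case and $\theta_i^2\le1/a_i$ in the third. ■

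**Proof of Theorem 2.1** Take $\sigma=\sigma_\varepsilon$. The limit problem is $P^0=(I^0,a^0,w^0)$, where $a^0_{jl}=e^{4\pi Ll}$ and $w^0_{jl}=e^{4\pi yl}$. Multiplying the data and the parameter in (2) by $A$, and dividing the loss by $\kappa$, turns the Cauchy problem into $P^\varepsilon=(\mathbf Z,a^\varepsilon,w^\varepsilon)$ with

$$a_k^\varepsilon=\frac{\cosh4\pi Lk}{DA^2}=a_k^0\big(1+e^{-8\pi L|k|}\big),\qquad w_k^\varepsilon=\frac{b_k^2}{\kappa A^2}=w_k^0\,W^2\Big(\frac{1-e^{-4\pi y|k|}}{|k|}\Big)^2. \tag{8}$$

The last fraction is at most $4\pi y$, and is read as $4\pi y$ at $k=0$. The minimax risk of $P^\varepsilon$ is $r_\varepsilon/\kappa$.

Let $J$ consist of the indices with $|l|\le\sqrt W$. On $J$ we have $|k|=W+O(\sqrt W)$, so (8) gives

$$q=1+O(W^{-1/2})$$

for either ordering of the two problems. Moreover, both problems have at most two indices on each level, and both satisfy $a_i\ge e^{4\pi Ll}$ and $w_i\le CW^2e^{4\pi yl}$ with $C=\max(1,16\pi^2y^2)$. By (5), the sum in (7) is therefore in both cases at most

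$$2CW^2\Big(\sigma_\varepsilon^2\sum_{l<-\sqrt W}e^{4\pi yl}+\sum_{l>\sqrt W}e^{-4\pi(L-y)l}\Big)=O\big(W^2e^{-c\sqrt W}\big)=o(1), \tag{9}$$

where $c=4\pi\min(y,L-y)>0$.

*Lower bound.* Apply the lemma with $P=P^0$ and $P'=P^\varepsilon$, and take the infimum over $T'$:

$$\rho(\sigma_\varepsilon)\le(1+o(1))\,r_\varepsilon/\kappa+o(1). \tag{10}$$

*Upper bound.* Apply the lemma with $P=P^\varepsilon$, $P'=P^0$ and $T'=\theta^*$. Since $a_k^\varepsilon\ge a_k^0$, we have $t_k=1$ at every frequency, and so $x'=X$. By (5) and (8),

$$e^{4\pi L(l-1)}\le\sigma_\varepsilon^2a_k^\varepsilon\le2e^{4\pi L(l+1)}.$$

For large $W$ the lemma thus keeps the observations below $J$ and discards those above $J$. Its estimator is exactly $T=A\varphi^*$, whence

$$r_\varepsilon/\kappa\le R_{P^\varepsilon}(A\varphi^*)\le(1+o(1))\,\rho(\sigma_\varepsilon)+o(1). \tag{11}$$

It remains to check that $\rho(\sigma_\varepsilon)\asymp1$. Estimating by $x_{jl}$ for $l\le0$ and by zero for $l>0$ gives $\rho(\sigma_\varepsilon)=O(1)$. For the other direction, take $\theta_{1,0}=\pm1$ with all other coordinates zero. A wrong sign costs at least 1. By the Neyman–Pearson lemma, its average probability under the two hypotheses is at least $\mathrm P(\xi>1/\sigma_\varepsilon)\ge\mathrm P(\xi>e^{2\pi L})>0$, where $\xi$ is standard normal.

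The additive errors in (10) and (11) are therefore $o(\rho(\sigma_\varepsilon))$, and the theorem follows. ■

**Remark 2.1** Since $\rho(\sigma_\varepsilon)\asymp1$, we recover the rate found by GK,

$$r_\varepsilon(y,L)\asymp D(\varepsilon^2/D)^{1-y/L}\log^{-2}(D/\varepsilon^2).$$

The lemma also bounds the remainder. If $J$ is replaced by $\{|l|\le(3/c)\log W\}$, then $q=1+O(W^{-1}\log W)$ and the sum in (7) is $O(W^{-1})$ in both directions. Hence, for fixed $0<y<L$,

$$r_\varepsilon(y,L)=\kappa\,\rho(\sigma_\varepsilon,y,L)\Big(1+O\Big(\frac{\log W}{W}\Big)\Big).$$

## 3 Two properties of the limit problem

This section is not needed for the proof. It accounts for the two places where our statement differs from the printed one.

The first is the noise level. Formula (14) of GK gives $\varepsilon D^{-1/2}e^{2\pi LW}$, which is $\sqrt2\,\sigma_\varepsilon$ in our notation. Their own rescaling by $A$ produces $\sigma_\varepsilon$, and the following identity shows that the difference matters.

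**Proposition 3.1** *For $0<y<L$ and $\sigma>0$, we have $\rho(e^{2\pi L}\sigma)=e^{4\pi(L-y)}\rho(\sigma)$.*

**Proof** The map $\theta_{jl}\mapsto e^{2\pi L}\theta_{j,l+1}$ is a bijection of $\Theta$. Applied also to the data and the estimators, it multiplies the noise level by $e^{2\pi L}$ and the loss by $e^{4\pi(L-y)}$. ■

If $e^{2\pi L}=\sqrt2$, the printed noise level would thus multiply the asymptotic risk by $2^{1-y/L}\ne1$. So (14) of GK is a misprint for the value in (4).

The second is the argument of $\theta^*$. Formula (12) of GK evaluates $\theta^*$ at the array

$$\widetilde X_{1m}=Az_{W+m},\qquad \widetilde X_{2m}=Az_{-W-m},$$

without specifying the range of $m$. If $m$ runs over all integers, each observation appears twice, and $\widetilde X$ does not follow the model (3). Call two estimators in (3) *versions* of each other if they agree almost surely under every $\theta\in\Theta$. Versions have the same risk.

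**Proposition 3.2** *Let $y$, $L$ and $\theta^*$ be as in Theorem 2.1. Consider the estimator obtained from (6) by replacing $\mathrm E_\eta\theta_k^*(X)$ with $\theta_k^*(\widetilde X)$. For one version of $\theta^*$ it equals $\varphi^*$, and so is asymptotically minimax. For another version it is not asymptotically minimax.*

**Proof** The array $\widetilde X$ always lies in $N=\{x:x_{1,-W}=x_{2,-W}\}$. This set has probability zero under every $\theta$, so $\theta^*$ may be redefined on it freely.

For the first version, and $x\in N$, replace the entries of $x$ outside $\mathbf Z\subset I^0$ by $\sigma_\varepsilon\eta_i$, apply $\theta^*$, and average over $\eta$. Since $\widetilde X$ and $X$ agree on $\mathbf Z$, this gives (6).

For the second version, set $\theta^*=0$ on $N$. Take $\varphi$ with equality in the constraint defining $\Phi$ and a single nonzero coefficient, at a frequency $k$ of level $-\lfloor\sqrt W\rfloor$. This coefficient is estimated by zero. The risk divided by $\kappa$ is then at least $w_k^\varepsilon/a_k^\varepsilon\sim e^{4\pi(L-y)\lfloor\sqrt W\rfloor}$, which tends to infinity. ■

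Some convention is therefore necessary, and Theorem 2.1 covers the literal formula of GK for a suitable version of any minimax $\theta^*$. Finally, when $\sqrt W$ is an integer, their (12) and (13) both assign a value at $|k|=W+\sqrt W$. Choosing zero there removes one level from $J$ and leaves the proof unchanged.
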